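# Iterated, perturbed Bayes maps can be efficient where maximum likelihood fails

Claude

*Autonomous unpublished manuscript*

Iterated filtering is usually justified as a way to compute the maximum likelihood estimate, with its parameter perturbations regarded as an error to be removed. Here, the limit of the exact iterated, perturbed Bayes map is studied as an estimator in its own right. We consider correctly specified, identifiable, weakly continuous partially observed Markov processes that are geometrically ergodic uniformly over a compact parameter set. At the true parameter we require a positive measurement density, differentiability in quadratic mean, and nonsingular information. The likelihood may be unbounded, and its maximizer may be inconsistent. We prove that these models are locally asymptotically normal and that, with suitably scaled perturbations, the mean of the limit is asymptotically efficient. For $N$ observations and a common perturbation size $\sigma=O(1/N)$, a further local moment condition gives squared error of order at most $N^{-1}\log\{2+1/(N\sigma)\}$. Examples show that the logarithm cannot be improved.

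iterated filtering | local asymptotic normality | unbounded likelihood | Markov process

Iterated filtering was introduced to fit partially observed Markov process (POMP) models whose dynamics are available only through simulation (1). The IF2 algorithm of Ionides et al. (2) repeats a Bayes map, as in data cloning (3), while the parameter follows a random walk. Those authors studied measurement densities bounded above and below, and the concentration of the limiting distribution at the maximum likelihood estimate (MLE) as the perturbations vanish. Later theory for block filters (4), panel data (5) and decreasing perturbations (6) has the same target. Consistency for the data-generating parameter has been proved for related single-pass algorithms in smooth models (6, 7).

The reason for seeking the MLE is statistical efficiency, and there are two gaps in that argument. First, the MLE can fail to exist, as in normal mixtures (8), or can be inconsistent (9). Second, efficiency theory for POMP models is restrictive. Local asymptotic normality, or asymptotic normality of the MLE, has been obtained for smooth densities together with a finite state space (10, 11), two-sided bounds on the transition density (12, 13), or further moment conditions (14). Consistency is known more generally (15, 16).

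We address both gaps by analyzing the limit of the iterated map without reference to the MLE. Our conditions, H1–H5 below, are geometric ergodicity, weak continuity and identifiability, together with positivity, differentiability in quadratic mean and nonsingular information at the true parameter. We assume no rate of filter stability. To our knowledge, local asymptotic normality is itself new in this generality. We prove efficiency when each pass starts with a perturbation of order $N^{-1/2}$ and continues with steps of size $o(1/N)$. Under an additional moment condition, we also determine how far a common step size can safely be reduced. Apart from Theorem 2(iii), our results concern the exact map and not its particle approximation.

Several ingredients are borrowed. Studying an observed likelihood ratio through the complete-data ratio follows refs. 10 and 17, and we rely on a theorem of van Handel (18). Controlling integrated likelihoods by tests is due to Le Cam and Schwartz (19, 20). Treating the likelihood ratio as a random function follows ref. 21.

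**Significance.** Iterated filtering reuses the same data many times, so it might be expected to find every spurious peak of the likelihood. For correctly specified, identifiable, ergodic models that are regular at the truth, we show that perturbations of a suitable size prevent this. The infinite-particle algorithm can then make full use of the data even when exact maximization gives the wrong answer.

## An Estimator and Three Questions

The latent states $X_n$ and observations $Y_n$ take values in Polish spaces. The parameter set $\Theta\subset\mathbb R^d$ is a compact hyperrectangle. The initial law $\nu$ does not depend on $\theta$, and the latent transition kernel is $Q_\theta$. Given the latent process, the observations are independent and $Y_n$ depends only on $X_n$. Write $P_\theta(x,\cdot)$ for the law of $(X_n,Y_n)$ given $X_{n-1}=x$. For interior $\theta$, the measurement law has a jointly measurable density $g_\theta(y|x)$ relative to a $\sigma$-finite measure $\mu$.

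The data are generated at an interior point $\theta^\circ$, with probability $\mathbb P$ and expectation $\mathbb E$. The likelihood of a parameter path is

$$\breve\ell(\theta_{1:N})=\int\nu(dx_0)\prod_{n=1}^N Q_{\theta_n}(x_{n-1},dx_n)\,g_{\theta_n}(Y_n|x_n).$$

It is set to zero if the path leaves the interior of $\Theta$. Constant paths give the likelihood $\ell(\theta)$.

> **One pass of IF2 (2), with Gaussian perturbations**
>
> **input:** swarm $\varphi_{1:J}$; SDs $\tau>0$ and $\sigma\ge0$
>
> Give particle $j$ a parameter from $\mathrm{Normal}(\varphi_j,\tau^2\mathrm{Id})$ and a state from $\nu$.
>
> For $n$ in $1:N$
> - Add independent $\mathrm{Normal}(0,\sigma^2\mathrm{Id})$ noise to each parameter.
> - Advance each state by $Q_\theta$ and weight it by $g_\theta(Y_n|x)$, using its own parameter. Parameters outside the interior of $\Theta$ get weight zero.
> - Resample the particles multinomially.
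>
> **output:** swarm $\Theta_{1:J}$; the product $\hat\ell$ of the $N$ average weights

Let $\mathbf E_\varphi$ denote expectation over the random walk $\theta_{0:N}$ started from $\varphi$, with first step of SD $\tau$ and later steps of SD $\sigma$. A pass approximates the map $T$ defined by

$$S(\varphi,D)=\mathbf E_\varphi\big[\breve\ell(\theta_{1:N})1\{\theta_N\in D\}\big],\qquad Tf=fS/fS(\Theta).$$

For $\varphi\in\Theta$, the density of $\theta_1$ on $\Theta$ lies between two positive constants. The measures $S(\varphi,\cdot)$ are therefore all comparable to one measure, which is almost surely finite because $\mathbb E[\breve\ell/\ell(\theta^\circ)]\le1$. If that measure is nonzero, $T$ contracts the Hilbert projective metric (22), as in ref. 2. Then $T^Mf$ converges in total variation, for every initial distribution $f$, to a density $f_\star$ with

$$f_\star S=\lambda f_\star,\qquad \lambda=\lim_{M\to\infty}\{fS^M(\Theta)\}^{1/M}.$$

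Otherwise we put $\lambda=0$. Our estimator is the mean of the limiting swarm,

$$\tilde\theta=\int\theta f_\star(\theta)\,d\theta.$$

We let $N\to\infty$, with $\tau$ and $\sigma$ depending on $N$, and ask three questions.

(Q1) Does $f_\star$ stay near $\theta^\circ$, although the data have been used infinitely often?

(Q2) Can $\tilde\theta$ be efficient?

(Q3) How small may the perturbations be?

## Consistency and Efficiency

We use the rescaled quantities

$$a=\tau\sqrt N,\qquad s=N\sigma,\qquad u_n=\sqrt N(\theta_n-\theta^\circ),\qquad R_N(u)=\breve\ell(\theta_{1:N})/\ell(\theta^\circ).$$

Put $\|u\|=\max_n|u_n|$. Let $\mathbb P_u$ be the law of the model driven by the path $u$, taken to be zero if the path leaves the interior of $\Theta$. Under the measure $\Pi$, set $u_n=x+sB(n/N)$, where $x$ has Lebesgue measure and $B$ is a standard Brownian motion. Positive constants $c$ and $C$ may change between occurrences. Our conditions are as follows.

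(H1) There are $\rho<1$ and a finite function $V\ge e$ with $\nu V<\infty$ such that $Q_\theta V\le\rho V+C$ for all $\theta$. For every sequence in $\Theta$,

$$\|(\delta_x-\delta_{x'})Q_{\theta_1}\cdots Q_{\theta_n}\|_{\rm tv}\le C\rho^n\{V(x)+V(x')\}.$$

(H2) The map $(\theta,x)\mapsto P_\theta(x,\cdot)$ is weakly continuous. No $\theta\ne\theta^\circ$ gives the observation process the same stationary law as $\theta^\circ$.

(H3) There is a measurable function $\eta(x,\cdot)$ such that, for each $x$, as $t\to0$,

$$\int\Big\{\sqrt{dP_{\theta^\circ+t}(x,\cdot)}-\big(1+\tfrac12t^\top\eta\big)\sqrt{dP_{\theta^\circ}(x,\cdot)}\Big\}^2=o(|t|^2).$$

Also, $h^2(\theta,x)=\int\{\sqrt{dP_\theta(x,\cdot)}-\sqrt{dP_{\theta^\circ}(x,\cdot)}\}^2$ is at most $CV(x)|\theta-\theta^\circ|^2$.

(H4) $g_{\theta^\circ}(y|x)>0$ for all $x$ and $y$.

(H5) The information matrix $\mathcal I$ of Theorem 1 is nonsingular.

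(H6) For $\theta$ in a neighborhood of $\theta^\circ$ and all $x$, $P_\theta(x,\cdot)$ has a density $G$ relative to $P_{\theta^\circ}(x,\cdot)$, and

$$\log\int G^3\,dP_{\theta^\circ}(x,\cdot)\le C|\theta-\theta^\circ|^2\log V(x).$$

H1 follows from the usual drift and minorization conditions, imposed uniformly in $\theta$ (23). H3 is Le Cam's differentiability in quadratic mean, required at one point. H6 is used only when $\tau=\sigma$. None of these conditions makes the likelihood bounded or continuous.

Write $\eta_n=\eta(X_{n-1},X_n,Y_n)$. By H3, these are martingale differences with conditional second moments at most $CV(X_{n-1})$.

**Theorem 1.** *Assume H1, H3 and H4. Under the stationary law at $\theta^\circ$, the matrix $N^{-1}\mathrm{Var}\,\mathbb E[\sum_{n\le N}\eta_n|Y_{1:N}]$ has a limit $\mathcal I$. Let $W$ be a Brownian motion with covariance $\mathcal I$ per unit time. If $v$ is continuous and deterministic paths satisfy $\max_n|u_n-v(n/N)|\to0$, then under $\mathbb P$,*

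$$\log R_N(u)\Rightarrow\int_0^1v^\top dW-\frac12\int_0^1v^\top\mathcal Iv\,dt,\qquad\textbf{[1]}$$

*jointly for any finite collection of such paths. In particular, there are statistics $\Delta_N\Rightarrow\mathrm{Normal}(0,\mathcal I)$ such that, for each $t$,*

$$\log\{\ell(\theta^\circ+t/\sqrt N)/\ell(\theta^\circ)\}=t^\top\Delta_N-\tfrac12t^\top\mathcal It+o_P(1).$$

*Proof.* Suppose first that the chain is stationary. Let $G_n$ be the density, at $(X_n,Y_n)$, of the absolutely continuous part of $P_{\theta_n}(X_{n-1},\cdot)$ relative to $P_{\theta^\circ}(X_{n-1},\cdot)$. Put $e_n=2(\sqrt{G_n}-1)$ and $q_c=\int v^\top\mathrm{Var}(\eta_1)v\,dt$.

H3 and dominated convergence give $\sum_n\mathbb E(e_n-u_n^\top\eta_n/\sqrt N)^2\to0$. The conditional mean of $e_n$ is $-h^2(\theta_n,X_{n-1})$. By the ergodic theorem, the sum of these means tends to $-q_c/4$, while $\sum e_n^2\to q_c$ and $\max|e_n|\to0$ in probability. Expanding the logarithm,

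$$\log\prod_nG_n=\xi-q_c/2+o_P(1),\qquad\xi=N^{-1/2}\sum_nu_n^\top\eta_n.\qquad\textbf{[2]}$$

We next reveal the latent state every $L$ steps. Let $\mathcal G$ be generated by $Y_{1:N}$ and $X_0,X_L,X_{2L},\dots$. Let $U_b$ be the sum of $\eta_n$ over block $b$, and put $U_b^+=\mathbb E[U_b|\mathcal G]$. This depends only on the observations and the two end states of block $b$. Define

$$\xi^+=N^{-1/2}\sum_bv(bL/N)^\top U_b^+,\qquad\mathcal I_L=\mathrm{Var}(U_1^+)/L,\qquad q_L=\int v^\top\mathcal I_Lv\,dt.$$

Replacing $u_n$ by $v(bL/N)$ on block $b$, and dropping an incomplete last block, changes $\xi$ by $o(1)$ in $L^2$. The $U_b^+$ are stationary ergodic martingale differences, so $\xi^+\Rightarrow\mathrm{Normal}(0,q_L)$. Given $\mathcal G$, the variables $U_b-U_b^+$ are independent and centered. The ergodic theorem gives their limiting variance and the Lindeberg condition. Hence the conditional law of $\xi-\xi^+$ tends in probability to $\mathrm{Normal}(0,q_c-q_L)$.

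The revealed states carry little information. Given $\epsilon>0$, Lemma S1 supplies a constant $K$ and, for all large $L$, centered functions $F_b$ of the observations in block $b$ with

$$|F_b|\le K\sqrt L,\qquad\|F_b-U_b^+\|_2\le\epsilon\sqrt L.$$

Split $F_b-U_b^+$ into a martingale difference and $\mathbb E[F_b|X_{(b-1)L}]$. Each part has norm at most $\epsilon\sqrt L$. By H1, the second parts have covariance at most $CK^2L\rho^{kL}$ at lag $k\ge1$. Define $\xi^F$ like $\xi^+$, with $F_b$ in place of $U_b^+$. For large $L$ we obtain

$$\|\xi^+-\xi^F\|_2\le3\epsilon\sup|v|.\qquad\textbf{[3]}$$

The best approximation to $\xi^+$ by a function of the data is $\mathbb E[\xi^+|Y_{1:N}]$, which differs from $\mathbb E[\xi|Y_{1:N}]$ by $o(1)$ in $L^2$. Take $v$ constant. Eq. **3** then places every limit point of the matrices in the theorem within $C\epsilon$ of $\mathcal I_L$, for all large $L$. These matrices and $\mathcal I_L$ therefore have a common limit $\mathcal I$.

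Now start the chain from $\nu$. The law of the process after time $m$ is within $C\rho^m$ of the stationary law, and the first $m$ terms above are negligible. Conditional laws given $\mathcal G$ do not depend on $\nu$. Thus Eq. **2**, both central limit statements, and the closeness in probability implied by Eq. **3** remain valid.

The product $\prod G_n$ has mean at most one and a limit in law with mean one. It is consequently uniformly integrable, and the nonnegative difference $R_N(u)-\mathbb E[\prod G_n|Y_{1:N}]$ has mean tending to zero. Truncation and the conditional central limit theorem give

$$\mathbb E\Big[\prod G_n\,\Big|\,\mathcal G\Big]=\exp(\xi^+-q_L/2)+o_P(1).$$

The left side is uniformly integrable in both $N$ and $L$. By Eq. **3**, it is close in $L^1$ to a truncation of $\exp(\xi^F-q_L/2)$, which is a function of the data. Conditioning on the data preserves that closeness. Hence $\log R_N(u)-\xi^++q_L/2\to0$ in probability as $N\to\infty$ and then $L\to\infty$. The martingale central limit theorem, applied jointly to the paths, yields Eq. **1**. Finally, define the coordinates of $\Delta_N$ from the log likelihood ratios at the $d$ constant unit paths. Joint convergence gives the last assertion. ∎

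We can now answer Q1. The main observation is that one pass, from any starting point, is dominated by a Bayesian calculation whose prior does not depend on the data.

**Theorem 2.** *Assume H1–H5, and let $a$ and $s$ be bounded.*

*(i) With probability tending to one, $f_\star$ exists, and*

$$N\int|\theta-\theta^\circ|^2f_\star(\theta)\,d\theta=O_P\{\log(2+1/a)\}.$$

*In particular, $\tilde\theta$ is consistent if $\log(1/\tau)=o(N)$.*

*(ii) If $\tau=\sigma$ and H6 holds, the bound improves to $O_P\{\log(2+1/s)\}$.*

*(iii) There is $c>0$ such that a pass of IF2, with any number of particles and any incoming swarm, even one chosen using the data, satisfies*

$$\frac{\hat\ell}{\ell(\theta^\circ)}\cdot\frac1J\sum_{j=1}^J\exp\{cN|\Theta_j-\theta^\circ|^2\}=O_P(a^{-d}).$$

*Proof.* For an event $E$ determined by the data, $\mathbb E[1_ER_N(u)]\le\mathbb P_u(E)$. Applying this to the events of Lemma S2 gives

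$$\int e^{c_0\|u\|^2}R_N(u)\,\Pi(du)=O_P(1).\qquad\textbf{[4]}$$

Whatever the value of $\varphi$, the density of $u_0$ is at most $(2\pi a^2)^{-d/2}$. Therefore

$$\sup_\varphi\frac1{\ell(\theta^\circ)}\int e^{c_0N|\theta-\theta^\circ|^2}S(\varphi,d\theta)=O_P(a^{-d}).\qquad\textbf{[5]}$$

Given the data and the incoming swarm, $\hat\ell J^{-1}\sum_j\delta_{\Theta_j}$ has mean $J^{-1}\sum_jS(\varphi_j,\cdot)$, by the unbiasedness of particle filters (24). Markov's inequality proves (iii).

Next apply Lemma S3 to the ball $D$ of radius $N^{-1/2}$ about $\theta^\circ$. A walk started uniformly in $D$ ends in $D$ with probability bounded away from zero. Along any subsequence on which $a$ and $s$ converge, Theorem 1 applies to almost every rescaled walk. The joint probability of $\{R_N<z\}$ thus tends to zero as $N\to\infty$ and then $z\to0$. It follows that

$$\ell(\theta^\circ)/\lambda=O_P(1).\qquad\textbf{[6]}$$

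Since $f_\star=f_\star S/\lambda$, Eqs. **5** and **6** give $\int e^{c_0N|\theta-\theta^\circ|^2}f_\star=O_P(a^{-d})$. Jensen's inequality proves (i).

For (ii), we move half the variance of the first perturbation to the end of the pass. Let $\gamma$ be the $\mathrm{Normal}(0,a^2\mathrm{Id}/2)$ density, and define

$$A_N(x,y)=\int\gamma(u_0-x)\,\gamma(y-u_N)\,R_N(u)\,\Pi(du).\qquad\textbf{[7]}$$

Let $\psi_N$ be the rescaled density $f_\star$ convolved with $\gamma$. Its mean is $\sqrt N(\tilde\theta-\theta^\circ)$, and

$$\int\psi_N(x)A_N(x,y)\,dx=\lambda_N\psi_N(y),\qquad\lambda_N=\lambda/\ell(\theta^\circ).$$

Put $w(y)=e^{c|y|^2}$, with $c$ as in Lemma S4. Hölder's inequality and $\|\psi_N\|_1=1$ give

$$\lambda_N\|w\psi_N\|_3\le\|wA_N\|_3\|\psi_N\|_{3/2}\le\|wA_N\|_3\|\psi_N\|_3^{1/2}.$$

The last factor is finite and $w\ge1$, so

$$\|w\psi_N\|_3\le(\|wA_N\|_3/\lambda_N)^2.\qquad\textbf{[8]}$$

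By Lemma S4 and Eq. **6**, this is $O_P(s^{-8d/3})$. Hölder's inequality gives the same bound for $\int w^{1/2}\psi_N$, and Jensen's inequality proves (ii). ∎

Part (iii) says that a run with a high value of $\hat\ell$ cannot have been badly misled, however many iterations preceded it. We turn to Q2.

**Theorem 3.** *Assume H1–H5.*

*(i) If $\tau=a/\sqrt N$ for a fixed $a>0$, and $N\sigma\to0$, then*

$$\sqrt N(\tilde\theta-\theta^\circ)=\mathcal I^{-1}\Delta_N+o_P(1).$$

*Thus $\tilde\theta$ is regular and asymptotically efficient in the sense of Hájek and Le Cam (20).*

*(ii) If H6 holds and $\tau=\sigma=s/N$ for a fixed $s>0$, then $\sqrt N(\tilde\theta-\theta^\circ)\Rightarrow\mathrm{Normal}(0,\Omega_s)$. With $\Gamma=s\mathcal I^{1/2}$,*

$$\Omega_s=\mathcal I^{-1}\frac\Gamma2\coth\frac\Gamma2,\qquad\mathcal I^{-1}\le\Omega_s\le\mathcal I^{-1}+\frac{s^2}{12}\mathrm{Id}.$$

*Proof.* Regard $R_N$ as a random function of $p=(x,B)$. Let $R_\infty(p)$ be the exponential of the limit in Eq. **1**, with $v=x$ in case (i) and $v=x+sB$ in case (ii). Theorem 1 gives convergence of finite-dimensional distributions, jointly with $\Delta_N\Rightarrow W(1)$.

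Since $\mathbb ER_N(p)\le1=\mathbb ER_\infty(p)$, we have uniform integrability at each $p$. Hence $\mathbb E|R_N(p)-R_N(p')|$ converges to $\mathbb E|R_\infty(p)-R_\infty(p')|$, which is continuous in $(p,p')$. The set $\{|x|\le r\}$ has finite $\Pi$ measure. On it, dominated convergence lets us approximate $R_N$ in mean $L^1(\Pi)$ norm, for all large $N$, by a step function formed from its values at finitely many fixed points. Eq. **4** controls the complement. Thus

$$(R_N,\Delta_N)\Rightarrow(R_\infty,W(1))\quad\text{in }L^1(\Pi)\times\mathbb R^d.\qquad\textbf{[9]}$$

It follows that $A_N$ converges in law in $L^1(\mathbb R^{2d})$ to a kernel $A$ that is positive almost everywhere. In case (i),

$$A(x,y)=\int\gamma(t-x)\,\gamma(y-t)\exp\{t^\top W(1)-\tfrac12t^\top\mathcal It\}\,dt.$$

In case (ii), $\gamma$ is an approximate identity, and $A$ is the density of $(v(0),v(1))$ under $R_\infty\,d\Pi$.

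In both cases, $\|wA_N\|_3$ and $1/\lambda_N$ are tight, by Lemma S4 and Eq. **6**. Pass to a subsequence and use Skorokhod's representation, so that these quantities are bounded and the convergence is almost sure. Convergence in $L^1$ and boundedness in $L^3$ give $A_N\to A$ in $L^2$, that is, in Hilbert–Schmidt norm. In particular, $\lambda_N$ is bounded.

By Eq. **8**, $\psi_N$ is bounded in $L^2$. Compactness of $A$ and the eigenvalue equation make this sequence relatively compact in $L^2$. Every limit point is a nonnegative eigenfunction of $A$, and Eq. **8** ensures convergence of the total mass and the mean. By Jentzsch's theorem (25), a Hilbert–Schmidt operator with an almost everywhere positive kernel has exactly one nonnegative eigenfunction, up to scale. It remains to find its mean.

In case (i), $A$ commutes with reflection about $\mathcal I^{-1}W(1)$. The eigenfunction is therefore symmetric about that point, which proves (i).

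In case (ii), $A$ is the unnormalized filtering operator for the signal $dv=s\,dB$, observed through $dW=\mathcal Iv\,dt+\mathcal I^{1/2}dB'$. The Kalman–Bucy equations (26) are

$$\dot\Sigma=s^2\mathrm{Id}-\Sigma\mathcal I\Sigma,\qquad dm=\Sigma(dW-\mathcal Im\,dt).$$

The covariance $\Sigma=s\mathcal I^{-1/2}$ is stationary. Thus $A$ sends $\mathrm{Normal}(m,\Sigma)$ to a multiple of the normal density with covariance $\Sigma$ and mean $e^{-\Gamma}m+\int_0^1e^{-\Gamma(1-t)}\Sigma\,dW$. By continuity, this holds simultaneously for all $m$. The eigenfunction has mean

$$(\mathrm{Id}-e^{-\Gamma})^{-1}\int_0^1e^{-\Gamma(1-t)}\Sigma\,dW.$$

This vector is normal with covariance $s^2(2\Gamma)^{-1}\coth(\Gamma/2)=\Omega_s$. The bounds follow from $1\le z\coth z\le1+z^2/3$. ∎

With $\sigma=0$, Eq. **9** also gives a Bernstein–von Mises theorem under H1–H5. For any bounded prior density that is continuous and positive at $\theta^\circ$, the posterior law of $\sqrt N(\theta-\theta^\circ)$ is within $o_P(1)$ of $\mathrm{Normal}(\mathcal I^{-1}\Delta_N,\mathcal I^{-1})$ in total variation.

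## Demonstration That Cooling Can Do Harm

Theorem 3(ii) might suggest that a smaller $\sigma$ is always better. The next result answers Q3 by showing that the logarithm in Theorem 2(ii) is attained.

**Theorem 4.** *Let $\tau=\sigma$ be any positive sequence with $\liminf N\sigma=0$, and put $\Lambda=\min\{N,\log(1/s)\}$. There is a model with independent observations and $d=1$, satisfying H1–H6, for which along a subsequence*

$$\mathbb P\big(|\tilde\theta-\theta^\circ|\ge\tfrac1{40}\sqrt{\Lambda/N}\big)\to1.$$

*Consequently, among sequences $\tau=\sigma=O(1/N)$, the estimator is consistent in every model satisfying H1–H6 if and only if $\log(1/\sigma)=o(N)$. It is $\sqrt N$-consistent in every such model if and only if $\liminf N\sigma>0$.*

*Proof.* Choose sample sizes $N_k$ along which $s\to0$ and $\Lambda/N$ converges. Take them so sparse that $\Lambda\ge k^5$, $N_k\ge k^2N_{k-1}$ and $ks\to0$. A further smallness requirement on $s$ appears below. Choose $r_k\le1/10$ with $N_kr_k^2\sim\Lambda/100$, such that either $r_k$ is constant or $r_{k+1}<r_k/2$.

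The intervals $r_k[1+2^{-k},1+2^{1-k})$ are disjoint. Divide the $k$th into $m_k=\lceil e^{\Lambda/2}\rceil$ equal cells. Divide $[0,k/N_k)$ into $m_k$ intervals $D_{kj}$ of length $\alpha_k=k/(N_km_k)$. On each cell, let $b(\theta)$ be continuous with values in $[0,m_k^{1/3}]$, zero at the ends and maximal on the middle half.

Take $\Theta=[-1,1]$, $\theta^\circ=0$ and $Y_n=(Z_n,Z_n')\in\{-1,1\}\times[0,1]$. The density relative to the uniform law is $(1+\theta z/2)q_\theta(z')$. On cell $j$ of interval $k$, put

$$q_\theta(z')=\frac{1+b(\theta)1\{z'\in D_{kj}\}}{1+b(\theta)\alpha_k},$$

and elsewhere put $q_\theta=1$. On interval $k$,

$$\int(q_\theta-1)^2\le km_k^{-1/3}/N_k=o(r_k^2),\qquad\int|q_\theta-1|^3\le k/N_k=o(r_k^2).$$

These bounds give continuity, H3 and H6, with $\mathcal I=1/4$. The mean of $Z_n$ identifies $\theta$, and H1 and H4 are immediate. Also $\ell(0)=1$.

Fix $N=N_k$ and $r=r_k$. With probability tending to one, the following all hold:

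- Between $1$ and $2k$ of the $Z_n'$ lie in $[0,k/N_k)$.
- None lies in $[0,(k+1)/N_{k+1})$.
- $\max_n|\sum_{i\ge n}Z_i|\le k\sqrt N$.

Fix such data. Under the random walk, $\sum\theta_nZ_n=\varphi\sum Z_n+\zeta$, where $\zeta$ is centered normal with variance at most $2k^2s^2$.

Let $D$ be the middle half of a cell whose interval $D_{kj}$ contains an observation. Its length divided by $\sigma\sqrt N$ tends to infinity. A walk started uniformly in $D$ therefore stays there with probability tending to one. Using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we get, with probability tending to one,

$$\log\breve\ell\ge\Lambda/6-kr\sqrt N-Nr^2-1\ge\Lambda/7.$$

Lemma S3 gives $\lambda\ge ce^{\Lambda/7}$.

Now consider walks ending in $D'=[-kr,r/2]$. Let $\omega$ be the diameter of the path, including $\varphi$. It exceeds $z$ with probability at most $Ce^{-cNz^2/s^2}$. Since $|\varphi|\le kr+\omega$ on these walks,

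$$\mathbf E_\varphi\big[e^{\sum\theta_nZ_n};\theta_N\in D'\big]\le Ce^{k^2r\sqrt N}=e^{o(\Lambda)}.$$

The product $\prod q_{\theta_n}(Z_n')$ is at most one if $\omega<r/2$. Interval $k$ contributes at most $e^{Ck\Lambda}$ to it. Earlier intervals contribute at most $C_k^N$, and only if $\omega\ge r_{k-1}/2$. Here $C_k$ depends only on the earlier choices. The second moment of the product on $\{\theta_N\in D'\}$ is thus at most

$$1+Ce^{Ck\Lambda}\big(e^{-cNr^2/s^2}+C_k^{2N}e^{-cNr_{k-1}^2/s^2}\big).$$

We choose $N_k$ with $s$ so small that this is at most $2$. The Cauchy–Schwarz inequality gives $\sup_\varphi S(\varphi,D')\le e^{o(\Lambda)}$, so $f_\star(D')\le e^{-\Lambda/8}$ for large $k$.

By Theorem 2(ii) and compactness of $\Theta$, $\int\theta^2f_\star=O_P(r^2)$. The region below $-kr$ therefore has mass $O_P(k^{-2})$ and contributes $O_P(r/k)$ to the mean. Hence $\tilde\theta\ge r/3$ with probability tending to one. The two equivalences follow by combining this with Theorem 2(ii). ∎

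Consider the model constructed for $\sigma=e^{-N}$, for which we may take $r=1/10$. Its likelihood is almost surely continuous, so the MLE exists. On the events used above, the likelihood is at most $e^{k\sqrt N}$ on $(-r,r)$ and exceeds $e^{\Lambda/7}$ on $D$. The MLE is therefore inconsistent. In the same model, the estimator of Theorem 3(i) is efficient.

## Application to Two Standard Models

Let $\phi$ be the standard normal density, and consider the mixture of ref. 8,

$$\tfrac12\phi(y)+\tfrac1{2\beta}\phi\{(y-\alpha)/\beta\},\qquad(\alpha,\beta)\in[-K,K]\times[0,K].$$

At $\beta=0$, the second component is a point mass. The likelihood is unbounded as soon as one observation lies in $(-K,K)$.

With a trivial latent state, H1–H4 hold at every interior true value. H5 holds because the location and scale scores are linearly independent. H6 follows from the corresponding bound for normal densities and the convexity of $(p,q)\mapsto p^3/q^2$. Theorem 3(i) gives an efficient estimator with no penalty and no positive lower bound on $\beta$. Theorem 2 permits any $\tau=\sigma=O(1/N)$ with $\log(1/\sigma)=o(N)$. This resembles the consistency of the mixture MLE when the scales are constrained to exceed $\exp(-N^\kappa)$, $0<\kappa<1$ (27).

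For a noncompact latent state, take the stochastic volatility model $X_n=\alpha X_{n-1}+\beta\varepsilon_n$, $Y_n\sim\mathrm{Normal}(0,e^{X_n})$, with standard normal $\varepsilon_n$. Let $\Theta$ be a compact rectangle in $(-1,1)\times(0,\infty)$. Gaussian calculations give H1, H3 and H6 with $V(x)=\exp(1+\epsilon x^2)$ for small $\epsilon$. The autocovariances of $\log Y_n^2$ identify the parameter, and H4 is immediate. Theorems 2 and 3 apply at each interior point with nonsingular information, although the transition density has no uniform lower bound.

## Discussion

In the models considered here, the perturbations have a statistical role as well as a numerical one. They prevent the iteration from exploiting very narrow features of the likelihood. With a common step of order $1/N$ and under H6, Theorem 3(ii) bounds the price of this protection: the asymptotic variance of each coordinate of $\tilde\theta$ increases by at most $N\sigma^2/12$, whatever the model. Theorem 4 shows that any smaller order of perturbation loses the $\sqrt N$ rate in some model.

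We have not bounded the number of particles or iterations needed to approximate $f_\star$. Theorem 2(iii) protects a finite run against overfitting, but does not ensure that it reaches a high value of $\hat\ell$. Our models are time homogeneous, with a known initial law, and H3 excludes transitions that become mutually singular when the parameter changes. In particular, the cholera model of ref. 2 is not covered. We do not know whether H6 is necessary when $\tau=\sigma$.

# Supporting Information

## The Information in the End States of a Block

Here the chain is stationary at $\theta^\circ$, with marginal law $\pi$. We use the following theorem of van Handel (18). Suppose that a stationary hidden Markov model on Polish spaces has a strictly positive measurement density, and that its latent chain converges to $\pi$ in total variation from $\pi$-almost every state. Then, up to null sets,

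$$\bigcap_m\sigma(Y_{1:\infty},X_{m:\infty})=\sigma(Y_{1:\infty}),\qquad\bigcap_m\sigma(Y_{-\infty:0},X_{-\infty:-m})=\sigma(Y_{-\infty:0}).\qquad\textbf{[S1]}$$

**Lemma S1.** *Assume H1, H3 and H4. Put $U=\sum_{n=1}^L\eta_n$ and $U^+=\mathbb E[U|Y_{1:L},X_0,X_L]$. For each $\epsilon>0$ there is $K$ such that, for all large $L$, some centered function $F$ of $Y_{1:L}$ satisfies $|F|\le K\sqrt L$ and $\|F-U^+\|_2\le\epsilon\sqrt L$.*

*Proof.* Let $\pi_m$ be the conditional law of $X_0$ given $\mathcal H_m=\sigma(Y_{1:\infty},X_{m:\infty})$. It depends only on $(Y_{1:m},X_m)$. By H1, the law of $(X_0,X_m)$ is within $C\rho^m$ of $\pi\otimes\pi$. Apart from mass $C\rho^m$, the law of $(X_0,X_m,Y_{1:m})$ therefore has a density relative to $\pi\otimes\pi\otimes\mu^m$. Thus $\pi_m$ is within $C\rho^m$, in mean total variation, of a random element of the separable space $L^1(\pi)$.

Given $\delta>0$, we can consequently fix $m_0$ and approximate $\pi_{m_0}$ within $\delta$ by a finite sum $\sum_i1_{E_i}\nu_i$ with nonrandom measures $\nu_i$. Conditioning on $\mathcal H_m$, for $m\ge m_0$, or on $Y_{1:L}$ does not increase this error. By Eq. **S1** and martingale convergence, $\mathbb P(E_i|\mathcal H_m)$ and $\mathbb P(E_i|Y_{1:L})$ have the same limit. Hence

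$$\mathbb E\|\pi_m-\mathbb P(X_0\in\cdot\,|Y_{1:L})\|_{\rm tv}\to0\quad\text{as }m,L\to\infty.$$

The second identity in Eq. **S1** gives the corresponding statement for $X_L$.

Given $Y_{1:L}$ and $X_{m:L-m}$, the states $X_0$ and $X_L$ are independent. We have just shown that their conditional laws are close to laws depending only on $Y_{1:L}$. So the middle and the two ends are asymptotically independent given $Y_{1:L}$, in mean total variation. Uniformly over functions $H$ of $(Y_{1:L},X_{m:L-m})$ bounded by a fixed constant,

$$\big\|\mathbb E[H|Y_{1:L},X_0,X_L]-\mathbb E[H|Y_{1:L}]\big\|_2\to0\qquad\textbf{[S2]}$$

as $m\to\infty$ with $L>2m$.

The variables $|U|^2/L$ are uniformly integrable, by the martingale central limit theorem and their constant mean. Let $H$ be $L^{-1/2}\sum_{m<n\le L-m}\eta_n$, truncated at norm $K/2$. Choose $K$ so that, for every fixed $m$, $\|H-U/\sqrt L\|_2\le\epsilon/3$ for large $L$. Then choose $m$ so that the norm in Eq. **S2** is at most $\epsilon/3$. The function $F=\sqrt L(\mathbb E[H|Y_{1:L}]-\mathbb EH)$ has the required properties. ∎

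## Tests Against Moving Parameters

**Lemma S2.** *Assume H1–H5, and let $s$ be bounded. There are $c_0>0$ and, for large $N$ and each $\kappa>0$, events $E_\kappa$ determined by $\{Y_n:N/3<n\le2N/3\}$, with $\mathbb P(E_\kappa)\ge1-Ce^{-c\kappa^2}$ and the following property. Let $n_1\le N/3$ and $n_2\ge2N/3$. If the chain starts at time $n_1$ from a law $\nu'$ and is driven by $u=u_{n_1:n_2}$, then*

$$\int e^{c_0\|u\|^2}\,\mathbb P_u(E_\kappa)^{1/2}\,\Pi(du)\le C_\kappa(\nu'V)^{1/2}.$$

*Proof.* By H1, a parameter path extending into the infinite past determines a law for the process, under which $V(X_n)$ has uniformly bounded mean. For a bounded function $F$ of finitely many consecutive observations, let $m(\theta_\bullet)$ be its mean under that law. Let $m^\circ$ be its mean at $\theta^\circ$.

We first construct a bounded vector $F$, a constant $\delta>0$ and unit vectors $v_\theta$ such that

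$$\sup_j|\theta_j-\theta|\le\delta|\theta-\theta^\circ|\quad\Longrightarrow\quad v_\theta^\top\{m(\theta_\bullet)-m^\circ\}\ge\delta|\theta-\theta^\circ|.\qquad\textbf{[S3]}$$

For $\theta$ near $\theta^\circ$, use the function $F$ of Lemma S1. Change the parameter at one time $j\le L$ at a time. This writes $m(\theta_\bullet)-m^\circ$ as a sum of expectations, under the path law, of $(P_{\theta_j}-P_{\theta^\circ})\Phi_j$. Here $\Phi_j$ is the conditional mean of $F$ at $\theta^\circ$ given the history to time $j$. H1 gives $|\Phi_j|\le C\rho^{|j|/4}V(X_j)^{1/4}$.

Put $t=\sup_j|\theta_j-\theta^\circ|$. By H3 and the Cauchy–Schwarz inequality, the $j$th integrand is at most $Ct\rho^{|j|/4}V(X_{j-1})^{3/4}$. The same calculation for arbitrary bounded functions shows that finite-dimensional laws converge in total variation as $t\to0$.

To differentiate each term, use the identity

$$p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2.$$

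H3 gives the linear expansion of the first part. By Hölder's inequality, the second part contributes $O(t^{3/2})$ when integrated against $V^{1/4}$. Since $V^{3/4}$ is uniformly integrable under the path laws,

$$m(\theta_\bullet)-m^\circ=\sum_{j\le L}\mathbb E[F\eta_j^\top](\theta_j-\theta^\circ)+o(t).$$

The coefficients are stationary expectations and are summable. Those with $j\ge1$ sum to $L\{\mathcal I_L+O(\epsilon)\}$. By H1, those with $j\le0$ sum to $O(K\sqrt L)$. H5 makes the total nonsingular when $\epsilon$ is small and $L$ is large. This proves Eq. **S3** in a neighborhood of $\theta^\circ$.

Outside that neighborhood, H2 and compactness provide finitely many bounded continuous functions of the observations whose stationary means separate every $\theta$ from $\theta^\circ$. By H1 and H2, their means are continuous functions of the path in the product topology, and hence uniformly continuous. Append them to $F$ and reduce $\delta$. This proves Eq. **S3** on $\Theta$.

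We next need a concentration bound under any path. Let $F_n$ be the translate of $F$ ending at time $n$. Let $m_n$ be its mean when the path is extended into the past by a constant. For a unit vector $v$, put $\bar F_n=v^\top(F_n-m_n)$ if $F_n$ uses only the middle third of the data, and $\bar F_n=0$ otherwise. Let $\Psi_n$ be the conditional mean of $\sum_{j>n}\bar F_j$ given the history to time $n$. H1 gives $|\Psi_n|\le CV(X_n)^{1/2}$.

For a large constant $K'$, the variable $H_n=1+t\Psi_n+K't^2V(X_n)$ is at least $1/2$. For small $|t|$, the conditional mean of $e^{t\bar F_{n+1}}H_{n+1}$ is at most

$$1+t\Psi_n+Ct^2V(X_n)+K't^2e^{C|t|}\{\rho V(X_n)+C\}\le(1+C't^2)H_n.$$

Iteration bounds the mean of $\exp(t\sum\bar F_n)$ by $C(\nu'V)e^{C'Nt^2}$. Since $F$ is bounded, Chernoff's inequality gives, for all $z>0$,

$$\mathbb P_u\Big(\Big|\sum_n\bar F_n\Big|>Nz\Big)\le C(\nu'V)e^{-cNz^2}.\qquad\textbf{[S4]}$$

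Let $E_\kappa$ be the event that the average of these $F_n$ is within $\kappa/\sqrt N$ of $m^\circ$. Eq. **S4** at the true parameter gives the bound on $\mathbb P(E_\kappa)$.

Put $x=u_{\lceil N/2\rceil}$ and $\omega=\max_n|u_n-x|$. If $\omega\le\delta|x|$, Eqs. **S3** and **S4** give $\mathbb P_u(E_\kappa)\le C_\kappa(\nu'V)e^{-c|x|^2}$. Otherwise we bound this probability by one, and use $|x|<\omega/\delta$. Under $\Pi$, $x$ has Lebesgue measure, and $\omega$ is independent of $x$ with uniformly Gaussian tails. Since $\|u\|\le|x|+\omega$, both contributions are bounded as claimed when $c_0$ is small. ∎

## A Lower Bound on the Growth Rate

Paths with high likelihood in one pass need not join up from one pass to the next. The symmetry of the random walk overcomes this difficulty.

**Lemma S3.** *Let $D\subset\Theta$ have positive volume, and let $\mathbf P_D$ be the law of the walk with $\varphi$ uniform on $D$. For every $z>0$,*

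$$\lambda\ge\frac z2\big\{\mathbf P_D(\theta_N\in D)-4\mathbf P_D(\breve\ell<z)\big\}.$$

*Proof.* The density of $S$ is $p(\theta-\varphi)r(\varphi,\theta)$, where $p$ is a centered Gaussian density and $r$ is the mean of $\breve\ell$ given the two endpoints. If $r<z/2$, the conditional probability of $\{\breve\ell<z\}$ is at least $1/2$. Hence $\mathbf P_D(r<z/2)\le2\mathbf P_D(\breve\ell<z)$.

Let $E\subset D^2$ be the set on which both $r(\varphi,\theta)$ and $r(\theta,\varphi)$ are at least $z/2$. By symmetry of $p$, $\mathbf P_D(E)$ is at least the expression in braces. The kernel $S_0=(z/2)p1_E$ is symmetric and lies below $S$. For even $M$, the spectral theorem and Jensen's inequality give

$$\frac{\langle1_D,S_0^M1_D\rangle}{|D|}\ge\Big(\frac{\langle1_D,S_01_D\rangle}{|D|}\Big)^M=\Big(\frac z2\,\mathbf P_D(E)\Big)^M.$$

Take $M$th roots and let $M\to\infty$. ∎

## Smoothing at the Two Ends of a Pass

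**Lemma S4.** *Assume H1–H5, and let $a$ and $s$ be bounded. For small $c>0$ and $w(y)=e^{c|y|^2}$, the kernel of Eq. **7** satisfies $\|wA_N\|_3=O_P(a^{-4d/3})$, where $w$ acts on the second argument. If $\tau=\sigma$ and H6 holds, then $\|wA_N\|_3=O_P(s^{-4d/3})$.*

*Proof.* The kernel $A_N$ is the convolution of $\gamma\otimes\gamma$ with the measure $k$ of $(u_0,u_N)$ under $R_N\,d\Pi$. Since $w(y)\le w(y')^2w(y-y')^2$, Young's inequality gives

$$\|wA_N\|_3\le C\min\{a^{-4d/3}\|w^2k\|_1,\ \|w^2k\|_3\}.\qquad\textbf{[S5]}$$

Together with Eq. **4**, this proves the first assertion.

For the second, we use third moments near the ends of the pass and only a first moment in the middle. Put $q=\lceil\epsilon N\rceil$, with $\epsilon<1/3$ to be chosen. Call a parameter path and a latent path *good* if both of the following hold:

- Every $\theta_n$ lies in a fixed interior ball about $\theta^\circ$ on which H6 holds.
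- The sum of $\log V(X_{n-1})$ is at most $C_1q$ over the first $q$ steps, and also over the last $q$ steps.

For a suitable $C_1$, not depending on $\epsilon$, the second requirement fails with $\mathbb P_u$ probability $O(q^{-2d})$. Indeed, $\bar V=V^{1/(4d)}$ satisfies a drift condition by Jensen's inequality. Its sum over $q$ steps is therefore at most a constant times the sum of $q$, its initial value and a martingale. The initial value and the martingale increments are bounded in $L^{4d}$. Burkholder's inequality and $\log V\le4d\bar V$ give the claim.

Let $R^g=\mathbb E[1_{\rm good}\prod G_n|Y_{1:N}]$ and $R^b=R_N-R^g$. Split $k=k^g+k^b$ accordingly, and apply Eq. **S5** to each part.

We have $\mathbb E[1_{E_\kappa}R^b]\le\mathbb P_u(E_\kappa\cap\text{not good})$. Failure of the first requirement forces $\|u\|\ge c\sqrt N$. Lemma S2 and the Cauchy–Schwarz inequality therefore give $\|w^2k^b\|_1=O_P(N^{-d})$. Since $a=s/\sqrt N$, this part contributes $O_P(s^{-4d/3})$.

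For the good part, first fix the complete data. Let $k_1(x,u_q)$ be the kernel of the first $q$ steps. It is a Gaussian density $p$ of variance $s^2q/N$, multiplied by the bridge average of $\prod_{n\le q}G_n$ restricted to good first segments. Define $k_2(u_{N-q},y)$ in the same way from the last $q$ steps.

By H6, the products of $G_n^3\exp\{-C|\theta_n-\theta^\circ|^2\log V(X_{n-1})\}$ form a supermartingale. On either end segment, the restricted product of the $G_n$ therefore has conditional third moment at most $\exp(C\epsilon\|u\|^2)$, with the norm taken over that segment. Apply Jensen's inequality to the bridge average, bound $p^2$ by $C_\epsilon s^{-2d}$, and integrate the remaining Gaussian walk. When $\epsilon$ and $c$ are small enough,

$$\mathbb E\|k_1(\cdot,u_q)\|_3^3\le Cs^{-2d}e^{c_0|u_q|^2},$$

$$\mathbb E\big[\|w^2k_2(u_{N-q},\cdot)\|_3^3\,\big|\,X_{N-q}\big]\le Cs^{-2d}e^{c_0|u_{N-q}|^2}.$$

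Minkowski's inequality, applied to the conditional expectation and to the middle path, gives

$$\mathbb E\big[1_{E_\kappa}\|w^2k^g\|_3\big]\le\int\mathbb E\Big[\|k_1(\cdot,u_q)\|_3\;1_{E_\kappa}\!\!\prod_{q<n\le N-q}\!\!G_n\;\|w^2k_2(u_{N-q},\cdot)\|_3\Big]\Pi(du),$$

where the integral is over middle paths in the chosen ball. Condition first at time $N-q$ and then at time $q$. The middle factors become the probability of $E_\kappa$ under the middle path started from $X_q$. By Hölder's inequality, the right side is at most

$$Cs^{-4d/3}\int e^{c_0\|u\|^2}\,\mathbb P_u(E_\kappa)^{1/2}\,\Pi(du),$$

with the chain started at time $q$ from the true law of $X_q$. Lemma S2 bounds this integral. Since $\mathbb P(E_\kappa)$ can be made arbitrarily close to one, $\|w^2k^g\|_3=O_P(s^{-4d/3})$. Eq. **S5** completes the proof. ∎
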